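# Integral dual solutions for matchings with few levels or few inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT

For nonnegative integer weights, the dual of Edmonds' matching program has an optimum solution which is integral and nested. We determine what is lost under two further restrictions. If the nested collection has at most $d$ levels, the worst ratio to the optimum is $1+1/(4d+2)$ for real or half-integral solutions, and $1+1/(4d-2)$ for integral ones (the latter for $d\ge2$). If the inequalities must be chosen in advance, with integer coefficients and in the edge variables only, then half-integral multipliers reach any fixed ratio above 1 with polynomially many inequalities, whereas integral multipliers need exponentially many for any fixed ratio below 2. We find the exact exponent, and show that additional variables bring the number down to $n^{O(\sqrt n)}$ for each fixed ratio above 1.

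KEY WORDS & PHRASES: *matching, total dual integrality, nested collections, covering codes.*

## 1. INTRODUCTION

[Graphs are finite and simple. A *weight function* $w$ assigns nonnegative integers to the edges, and $\nu(w)$ is the maximum weight of a matching. For a set $S$ of vertices, $f(S)=\lfloor\frac12|S|\rfloor$.]

Let $G=(V,E)$ be a graph. A *cover* of $w$ is a dual solution for the linear program of EDMONDS [4], that is, a pair of nonnegative vectors $y$ and $t$, indexed by the vertices and by the subsets of $V$, such that

$$y_u+y_v+\sum_{S\supseteq\{u,v\}}t_S\ge w(uv)\qquad\text{for each } uv\in E.$$

Its *cost* is $|y|+tf$. [Here $|y|$ is the sum of the coordinates of $y$, and $tf=\sum t_Sf(S)$.] CUNNINGHAM & MARSH [3] proved the following (see also [7, Chapter 25]).

(1.1) *Each weight function $w$ has an integral cover of cost $\nu(w)$ whose support is a nested collection of odd sets of size at least three.*

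[The *support* is $\{S\mid t_S>0\}$. A collection is *nested* if any two members are disjoint or comparable. Its number of *levels* is then the largest number of members containing a common vertex.]

SCHRIJVER & SEYMOUR [8] obtained integral nested optima by rounding half-integral ones, in an argument which runs over the levels of the support. They also showed by an example that the simple shape of the Tutte–Berge certificate cannot be retained in the weighted case. Approximation algorithms make use of both integrality and nestedness (ASSADI [1]), and sometimes have to keep the nested sets small (HUANG & SU [5]). We ask how much of the structure in (1.1) can be given up if the cost may exceed $\nu(w)$ by a given factor.

The standard answer is to discard the large sets.

(1.2) *Each weight function $w$ has a half-integral nested cover of cost at most $(1+\frac1{2d+2})\nu(w)$ which uses only odd sets of size between $3$ and $2d+1$.*

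This cover has at most $d$ levels, and draws on only $n^{O(d)}$ inequalities, where $n=|V|$. For real multipliers the order of the exponent is optimal. SINHA [9], building on ROTHVOSS [6], showed that ratio $1+\varepsilon$, for $2/n\le\varepsilon\le1$, requires $\binom n{\alpha/\varepsilon}$ inequalities, even with additional variables; here $\alpha>0$ is an absolute constant. For fixed $\varepsilon$ this lower bound is polynomial. We know of no earlier sharp result on levels beyond the classical case $d=0$, nor on the number of inequalities needed by integral multipliers to reach a fixed ratio between 1 and 2.

In section 3 we determine the worst ratio to $\nu(w)$ of the cheapest nested cover with at most $d$ levels:

| | $d=0$ | $d=1$ | $d\ge2$ |
|---|---|---|---|
| real or half-integral | $3/2$ | $7/6$ | $1+1/(4d+2)$ |
| integral | $2$ | $4/3$ | $1+1/(4d-2)$ |

Thus, from ratio $7/6$ onwards, passing from half-integers to integers costs exactly one level.

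In section 4 we show that the same passage costs exponentially many inequalities, for systems with integer coefficients in the edge variables. For instance, with half-integral multipliers the $n$ degree inequalities give ratio $3/2$. With integral multipliers the least number of inequalities giving this ratio is

$$\Bigl(\frac{1+\sqrt2}{2}+o(1)\Bigr)^n .$$

We find the corresponding base for each ratio strictly between 1 and 2, and prove an analogous result for each odd denominator. Section 5 shows that the restriction to the edge variables is needed.

## 2. A LEMMA ON DISSOLVING SETS

A unit of $t_S$ may be replaced by $\frac12$ on each vertex of $S$. The lemma below removes the resulting halves again. The idea of collecting half-valued vertices into a set, and that of rounding according to the parity of the level, come from the proof of theorem 2 in [8].

We identify sets with their characteristic vectors, so that $t+\{Z\}$ arises from $t$ by adding 1 to $t_Z$. Let $(y,t)$ be an integral cover whose support $\mathcal F$ is nested and consists of odd sets. A *child* of $T\in\mathcal F$ is a maximal member of $\mathcal F$ properly contained in $T$, and $T$ is its *parent*.

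Let $\delta$ be an integral vector with $0\le\delta\le t$. For $X\subseteq V$ put

$$D(X)=\sum_{S\supseteq X}\delta_S .$$

Write $D(v)$ for $D(\{v\})$, regard $D$ also as a vector on $V$, and let

$$Q=\{v\in V\mid D(v)\text{ is odd}\}.$$

Call $T\in\mathcal F$ *touched* if $\delta_T>0$, and *critical* if it is touched and $D(T)$ is odd. For critical $T$, let $R(T)$ arise from $T$ by removing the vertices of its touched children.

LEMMA.

(i) *The pair $(y+\frac12D,\ t-\delta)$ is a cover. Its cost exceeds that of $(y,t)$ by $\frac12|\delta|$.*

(ii) *For each $Z\subseteq V$, the pair $(y+\lfloor\frac12D\rfloor+(Q\setminus Z),\ t-\delta+\{Z\})$ is a cover. The increase in cost is at most $\frac12(|\delta|+|Q\triangle Z|)$, even if $Z$ is charged $\frac12|Z|$.*

(iii) *Suppose that*

(1) *each child of a critical set either is touched or contains no touched set.*

*Then the sets $R(T)$ partition $Q$, and*

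$$y'=y+\lfloor\tfrac12D\rfloor,\qquad t'=t-\delta+\sum_{T\text{ critical}}\{R(T)\}$$

*is a nested cover. The increase in cost is at most $\frac12(|\delta|-k)$, where $k$ is the number of critical sets without touched children.*

PROOF. Part (i) holds because $D(uv)\le\min\{D(u),D(v)\}$ for each edge $uv$, and $\frac12|S|=f(S)+\frac12$ for $S\in\mathcal F$.

For the other parts, note that

$$\lfloor\tfrac12D(u)\rfloor+\lfloor\tfrac12D(v)\rfloor\ \ge\ \tfrac12(D(u)+D(v))-1\ \ge\ D(uv)-1 .$$

So rounding down leaves an edge $uv$ short by at most 1. This can happen only if $D(u)=D(v)=D(uv)$ is odd, in which case $u$ and $v$ belong to $Q$ and lie in the same touched sets.

In (ii) such an edge lies in $Z$ or meets $Q\setminus Z$, and is therefore covered. The increase in cost is at most

$$\tfrac12|\delta|-\tfrac12|Q|+|Q\setminus Z|+\tfrac12|Z|=\tfrac12(|\delta|+|Q\triangle Z|).$$

In (iii), condition (1) shows that $R(T)$ consists of the vertices whose smallest touched set is $T$. Hence these sets partition $Q$, and each short edge lies in one of them. If $T$ has no touched child then $R(T)=T$ is odd, so $\sum f(R(T))\le\frac12(|Q|-k)$. This gives the bound on the cost.

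Finally, a member of $\mathcal F$ contains $T$, is disjoint from $T$, or lies in a child of $T$. That child is contained in $R(T)$ or disjoint from it. So $t'$ is nested. □

Taking $\delta=t$ on the sets with $f(S)>d$, and $\delta=0$ elsewhere, in (i) gives (1.2).

## 3. COVERS WITH FEW LEVELS

One family of examples supplies all the lower bounds in the table. It does not require the cover to be nested.

THEOREM 1. *Let $m>d\ge0$. On the complete graph with vertices $0,\pm1,\dots,\pm m$, let*

$$w(uv)=m+1-\max\{|u|,|v|\}.$$

*Then $\nu(w)=\frac12m(m+1)$. Each cover in which every edge lies in at most $d$ sets of the support has cost at least $\nu(w)+\frac12(m-d)$.*

PROOF. Let $S_i=\{v\mid |v|\le i\}$. The edges $\{i,-i\}$ form a matching of weight $\frac12m(m+1)$, and $y=0$, $t=\{S_1,\dots,S_m\}$ is a cover of the same cost.

Let $(y,t)$ be a cover as in the statement. Call $S$ *central* if $S=-S$ and $S\supseteq S_1$. For each central $S$ in the support, let $i(S)$ be the largest $i\le m$ with $S_i\subseteq S$. Let $I$ be the set of these numbers, so that $|I|\le d$.

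We construct a multigraph $\Gamma$. Start with the triangle on $S_1$ and two copies of $\{i,-i\}$ for each $i\ge2$. The total weight is $2\nu(w)+m$. For each $i\in I$ with $i<m$, replace one copy each of $\{i,-i\}$ and $\{i+1,-i-1\}$ by $\{i,i+1\}$ and $\{-i,-i-1\}$. If $m\in I$, delete one copy of $\{m,-m\}$.

Enough copies are available, and each operation lowers the weight by 1. All degrees in $\Gamma$ are at most 2. Moreover $i$ and $-i$ lie in the same component, by induction on $i$: the vertices $\pm1$ are joined through $0$, and for $i\ge2$ either a copy of $\{i,-i\}$ remains or $i-1\in I$.

Suppose that some $S$ in the support spans more than $2f(S)$ edges of $\Gamma$. Then $S$ is odd and is a union of 2-regular components. So $S=-S$ and $0\in S$, whence $S$ is central. If $i=i(S)<m$, the edge $\{i,i+1\}$ of $\Gamma$ leaves $S$. If $i(S)=m$, the vertex $m$ has degree 1. Both are impossible.

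Hence $x=\frac12\Gamma$ satisfies the degree inequalities and the inequalities of all sets in the support. By weak duality

$$|y|+tf\ \ge\ wx\ =\ \nu(w)+\tfrac12(m-|I|).\qquad\square$$

In particular, an optimum cover may need $\frac12(n-1)$ levels.

For $\Lambda=\mathbb R$, $\frac12\mathbb Z$ or $\mathbb Z$, let $\rho_d(\Lambda)$ be the least $\rho$ such that each weight function $w$, on each graph, has a nested cover with entries in $\Lambda$, at most $d$ levels, and cost at most $\rho\,\nu(w)$.

To improve on (1.2) we dissolve some small sets, and use the levels so saved for larger ones. Fix an integer $e\ge0$. For $j=0,\dots,2e$ put

$$a=\lfloor j/2\rfloor,\qquad b=e+\lceil j/2\rceil .$$

Call a positive integer $h$, and also each set $S$ with $f(S)=h$,

$$\textit{low}\ \text{ if } h\le a,\qquad \textit{middle}\ \text{ if } a<h\le j,\qquad \textit{high}\ \text{ if } j<h\le b,\qquad \textit{top}\ \text{ if } h>b .$$

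Exactly $a+b-j=e$ integers are low or high. Since $f$ is strictly increasing on chains of odd sets,

(2) *in a nested collection as in* (1.1), *each vertex lies in at most $e$ low or high sets, with at most one for each value of $f$.*

Each $h$ is middle or top for exactly $\min\{h,2e+1\}$ values of $j$. Indeed, if $h\le e$, then $h$ is never top, and is middle for $h\le j\le2h-1$. If $e<h\le2e$, then $h$ is middle for $h\le j\le 2e$ and top for $0\le j\le2h-2e-2$, which makes $h$ values. If $h>2e$, then $h$ is always top.

Given $(y,t)$ as in (1.1), let $\delta^j$ equal $t$ on the middle and top sets, and $0$ elsewhere. Then

$$\sum_{j=0}^{2e}|\delta^j|=\sum_S t_S\min\{f(S),2e+1\}.\tag{3}$$

THEOREM 2. *For each $d\ge0$,*

$$\rho_d(\mathbb R)=\rho_d(\tfrac12\mathbb Z)=1+\frac1{4d+2}.$$

PROOF. Theorem 1 with $m=2d+1$ gives the lower bound. For the upper bound take $e=d$. The right hand side of (3) is at most $tf\le\nu(w)$, so $|\delta^j|\le\nu(w)/(2d+1)$ for some $j$. Apply part (i) of the lemma, and (2). □

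The integral case needs more care. Adding the set $Q$ to the cover just found could destroy nestedness, so we must arrange that (1) holds.

THEOREM 3. *We have $\rho_0(\mathbb Z)=2$, $\rho_1(\mathbb Z)=\frac43$, and, for each $d\ge2$,*

$$\rho_d(\mathbb Z)=1+\frac1{4d-2}.$$

PROOF. In theorem 1 an integral cover costs at least $\nu(w)+\lceil\frac12(m-d)\rceil$. The lower bounds follow by taking $m=d+1$ for $d\le1$, $m=2d-1$ for even $d\ge2$, and $m=2d-2$ for odd $d\ge3$.

For the upper bounds start from $(y,t)$ as in (1.1). If $d=0$, replace each $t_S$ by the same amount on all but one of the vertices of $S$. This at most doubles the cost.

If $d=1$, put $\delta_T=t_T$ whenever $f(T)\ge2$. For a set of size three put $\delta=1$ if it has a parent $T$ with $D(T)$ odd, and $\delta=0$ otherwise. Then (1) holds, and $Q$ is disjoint from the sets of size three in $\mathcal F$. So part (iii) of the lemma gives a cover with at most one level.

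Let $k_T$ be the number of children of $T$ of size three. For $f(T)\ge2$ we have $k_T\le\lfloor\frac13(2f(T)+1)\rfloor\le2f(T)-3$. Summing over these $T$,

$$|\delta|\le\sum(t_T+k_T)\le\tfrac23\sum\bigl(t_Tf(T)+k_T\bigr)\le\tfrac23\nu(w),$$

as required.

Now let $d\ge2$ and $e=d-1$. We first fix $j$ and modify $\delta^j$. We shall use repeatedly that

$$f(T)\ge f(S)+f(S')+1\quad\text{for distinct children } S,S'\text{ of }T.\tag{4}$$

As $j\le2a+1$, a middle set has at most one middle child. So the middle sets form chains on pairwise disjoint vertex sets, which we call *strings*. The *weight* of a string is the sum of its $t$-values. By (4),

(5) *if a middle set has a middle child, then its other children satisfy $f\le a-1$.*

Call a high set $K$ an *obstacle* if it contains a middle set and has a top parent $T$ for which $D(T)$, computed from $\delta^j$, is odd. Obstacles are pairwise disjoint, and they are the only children violating (1). Call an obstacle $K$ *hard* if $f(K)=b$, $j\ge3$, and all strings inside $K$ have even weight.

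We obtain $\delta$ from $\delta^j$ as follows.

(A) If $T$ is the parent of a hard obstacle $K$ and $f(T)\le2b$, lower $\delta_T$ by 1. Make no other change inside $T$.

By (4), the other children of such a $T$ satisfy $f<b$. So $T$ is a minimal top set, and this change does not affect $D$ on any other top set. For each obstacle $K$ whose parent was not treated in (A), put $\delta_K=1$. This makes $D(K)$ even. There are then three cases.

(B) Some string inside $K$ has odd weight. Make no further change.

(C) All strings inside $K$ have even weight, and $K$ is not hard. Choose one of these strings, and twice in succession lower $\delta$ by 1 on its smallest touched member.

(D) $K$ is hard. Make no further change.

*Condition (1) holds.* No high set is critical. An untouched child of a middle set contains no touched set, since in (C) we work from the bottom of the string.

Let $T$ be a critical top set. It was not treated in (A), so its middle children and its obstacles are touched. A top child $T'$ could be untouched only if it was treated in (A), and then $D(T)=D(T')$ would be even. The remaining children contain no touched set. So part (iii) of the lemma gives an integral nested cover $(y',t')$.

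*There are at most $e+1$ levels.* Call a set *restored* if its $\delta$-value was lowered in (A) or (C). The support of $t'$ consists of low sets, high sets, restored sets, and the sets $R(T)$, which partition $Q$. By (2), we need only consider a vertex $v$ in a restored set.

First let $v$ lie in a set restored by (C), inside the obstacle $K$. Then $v$ lies in all touched members of the chosen string, so $D(v)$ is even and $v\notin Q$. Also $v$ lies in no set restored by (A). If $j\le2$, the string has just one member, so $v$ lies in one restored set. Otherwise $f(K)<b$, since $K$ is not hard. Then $v$ lies in no set with $f=b$, hence in at most $e-1$ low or high sets, and in at most two restored sets. In both cases the total is at most $e+1$.

Next let $v$ lie in a set $T$ restored by (A), with hard child $K$. Then $T$ is the only restored set containing $v$. It suffices to show that, if $v\in Q$, then $v$ lies in at most $e-1$ low or high sets. If $v\notin K$, then $v$ lies in no set with $f=b$, and we are done. Let $v\in K\cap Q$. Now $D(T)$ is even and all strings in $K$ have even weight, so $v$ lies in some but not all members of a string. By (5), $v$ lies in no set with $f=a$. As $j\ge3$ we have $a\ge1$, so again one of the $e$ values is missed.

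*The cost.* Each application of (A) or (C) gives a net decrease of $|\delta|$ by 1. In (B), $|\delta|$ increases by 1, but the smallest member of the odd string is critical and has no touched child, so it is counted by $k$ in the lemma. Hence $(y',t')$ costs at most

$$\nu(w)+\tfrac12(|\delta^j|+p_j),$$

where $p_j$ is the number of obstacles in case (D).

Now let $j$ vary. For $T\in\mathcal F$, let $\ell_T$ be the number of children of $T$ which fall under (D) for at least one $j$. Such a child $K$ satisfies $f(K)=e+\lceil j/2\rceil\ge e+2$, and so it falls under (D) for at most two values of $j$. Therefore $\sum p_j\le2\sum\ell_T$.

If $\ell_T\ge1$, then $f(T)\ge2(e+2)+1$, since (A) did not apply. Also $f(T)\ge\ell_T(e+2)$. Using the first inequality for $\ell_T\le2$, and the second with $e\ge1$ for $\ell_T\ge3$, we get

$$f(T)\ge2e+1+2\ell_T .$$

Together with (3) this gives

$$\sum_{j=0}^{2e}(|\delta^j|+p_j)\le\sum_T\bigl(t_T\min\{f(T),2e+1\}+2\ell_T\bigr)\le tf\le\nu(w).$$

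So for some $j$ the cost exceeds $\nu(w)$ by at most $\nu(w)/(4e+2)=\nu(w)/(4d-2)$. □

The example in [8] shows that an optimum cover cannot always be *split*, in the sense that $y$ vanishes on each set of the support. In fact real split covers, with any number of levels, have the same worst ratio $3/2$ as covers with $t=0$.

To see this, take a triangle $uvv'$ with $w(uv)=w(uv')=W+1$ and $w(vv')=W$, and attach to $u$ a further $3W+2$ pendant edges of weight 1. Then $\nu(w)=W+1$. If $y_u=0$, each pendant edge contributes at least $\frac12$ to the cost, since $f(S)\ge\frac12|S\setminus\{u\}|$ for $S\ni u$. If $y_u>0$, no set of the support contains $u$, and weak duality applies with $x=\frac12$ on the triangle. Either way the cost is at least $\frac12(3W+2)$.

## 4. SYSTEMS WITH FEW INEQUALITIES

Let $G=(V,E)$ be the complete graph on $n$ vertices. Consider systems $Cx\le\beta$ in the variables $x\in\mathbb R^E$, with $C$ an integer matrix, which are satisfied by all matchings. For a positive integer $q$ and $\varepsilon>0$, let $r_q(n,\varepsilon)$ be the least number $r$ of rows of such a system for which

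$$\min\{z\beta\mid z\in\tfrac1q\mathbb Z_+^r,\ zC\ge w\}\le(1+\varepsilon)\,\nu(w)\tag{6}$$

holds for each weight function $w$. The rows need not be among Edmonds' inequalities. For $0<\theta<1$ put

$$c(\theta)=\max_{0\le\sigma\le1/2}\bigl(H(\sigma)-H(\theta\sigma)\bigr).$$

[$H$ is the binary entropy function.] The function $c$ is positive and continuous.

THEOREM 4. *Fix $q$ and $\varepsilon>0$, and let $n\to\infty$. If $q$ is even or $q\varepsilon>1$, then $r_q(n,\varepsilon)$ is bounded by a polynomial in $n$. If $q$ is odd and $q\varepsilon<1$, then*

$$r_q(n,\varepsilon)=2^{(c(q\varepsilon)+o(1))n}.$$

*The lower bound holds even if* (6) *is required only for the characteristic vectors of complete subgraphs.*

PROOF. *Lower bound.* Let $q$ be odd and $\theta=q\varepsilon<1$. If $C_ix\le\beta_i$ is a row, then $\beta_i\ge\nu(C_i^+)$, where $C_i^+$ is the positive part of $C_i$. Fix a cover of $C_i^+$ as in (1.1). Its support has at most $n$ members. Let $\mathcal S$ consist of the empty set and the members of all these supports, so that $|\mathcal S|\le rn+1$. We claim that

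(7) *for each $U\subseteq V$ there is an $S\in\mathcal S$ with $|S\triangle U|\le\theta|U|+O(n^{3/4})$.*

Apply (6) to the complete graph on $U$, and add up the fixed covers with the multiplicities $qz_i$. This gives an integral pair $(y,t)$, with support in $\mathcal S$, which covers each pair in $U$ at least $q$ times. Its cost is at most $\frac12(q+\theta)|U|\le qn$.

Count each set $S$ with multiplicity $t_S$. Since $|S|=2f(S)+1\le3f(S)$, the sizes add up to at most $3qn$. Call a set *large* if it has more than $\sqrt n$ vertices. There are at most $3q\sqrt n$ large sets.

Call a pair of vertices *exceptional* if it lies in a set of the support which is not large. There are at most $\frac32qn^{3/2}$ exceptional pairs. So each nonempty $X\subseteq V$ has a vertex which is in at most $\min\{|X|,3qn^{3/2}/|X|\}$ exceptional pairs inside $X$. This number is at most $\gamma-1$, where $\gamma=1+\sqrt{3q}\,n^{3/4}$.

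Let $\lambda(v)$ be $2y_v$ plus the number of large sets containing $v$. Then

$$\sum_{v\in V}\lambda(v)\le(q+\theta)|U|+3q\sqrt n,\tag{8}$$

and for each pair $uv$ in $U$ which is not exceptional,

$$\lambda(u)+\lambda(v)\ge2q+(\text{the number of large sets containing exactly one of }u,v).\tag{9}$$

Divide $U$ into $U_-$, $U_0$ and $U_+$, according as $\lambda$ is less than, equal to, or greater than $q$. By (9) all pairs in $U_-$ are exceptional, so $|U_-|\le\gamma$.

If $U_0$ is empty, let $S=\emptyset$. Otherwise choose $u\in U_0$ lying in at most $\gamma-1$ exceptional pairs inside $U_0$. Since $\lambda(u)=q$ is odd, $u$ lies in some large set $S$. By (9), $S$ contains each $v\in U_0$ for which $uv$ is not exceptional. In both cases $|U_0\setminus S|\le\gamma$.

As $\lambda\ge1$ on $S$,

$$\sum_{v\in V}\lambda(v)\ge q|U|-q|U_-|+|U_+|+|S\setminus U|.$$

Comparison with (8) gives

$$|S\triangle U|\le|S\setminus U|+|U_+|+2\gamma\le\theta|U|+(q+2)\gamma+3q\sqrt n,$$

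which proves (7).

Let $\sigma$ attain the maximum defining $c(\theta)$. There are $2^{(H(\sigma)+o(1))n}$ sets $U$ of size $\lfloor\sigma n\rfloor$. A single $S$ serves in (7) for at most $2^{(H(\theta\sigma)+o(1))n}$ of them. Hence $rn+1\ge2^{(c(\theta)-o(1))n}$.

*Upper bounds.* Fix a positive integer $k$. Take the degree inequalities, and the inequalities $\sum_{uv\subseteq S}x(uv)\le f(S)$ for all $S$ with $f(S)<k$ and all $S$ in a collection $\mathcal Z$ to be chosen.

Given $w$, take $(y,t)$ as in (1.1). Apply the lemma to the cover $(qy,qt)$ of $qw$, with $\delta_S=qt_S$ if $f(S)\ge k$ and $\delta_S=0$ otherwise. Then $|\delta|\le q\nu(w)/k$. Each $D(v)$ is a multiple of $q$, so

$$|Q|\le\frac1q\sum_vD(v)\le\Bigl(2+\frac1k\Bigr)\nu(w).$$

Suppose that $|Q\triangle Z|\le\theta|Q|$ for some $Z\in\mathcal Z$ and some $\theta\ge0$. Part (ii) of the lemma, divided by $q$, then gives a solution of the program in (6) of cost at most

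$$\Bigl(1+\frac\theta q\Bigr)\Bigl(1+\frac1{2k}\Bigr)\nu(w).\tag{10}$$

If $\theta<q\varepsilon$, this is at most $(1+\varepsilon)\nu(w)$ for a suitable constant $k$.

If $q$ is even, then $Q=\emptyset$, and we may take $\mathcal Z=\{\emptyset\}$ and $\theta=0$. If $q\varepsilon>1$, take $\mathcal Z=\{\emptyset\}$ and $\theta=1$. In the remaining case, by the continuity of $c$, it suffices to show for each $0<\theta<1$ that

(11) *there is a collection $\mathcal Z$ of at most $2^{(c(\theta)+o(1))n}$ sets such that each $Q\subseteq V$ satisfies $|Q\triangle Z|\le\theta|Q|$ for some $Z\in\mathcal Z$.*

This is a standard covering argument from rate distortion theory (see BERGER [2]), which we include for completeness. Treat each size $s=|Q|$ separately. By taking complements we may assume that $\sigma=s/n\le\frac12$. Put

$$p=\theta\sigma,\qquad \ell=\Bigl\lfloor\frac{\sigma-p}{1-2p}\,n\Bigr\rfloor .$$

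From a set of size $\ell$, remove $\lfloor p\ell\rfloor$ elements and add $\lfloor p(n-\ell)\rfloor$ elements from outside it. This changes at most $\theta s$ elements, and the result has a fixed size $s'$ with $|s'-s|\le1$. There are at least $2^{H(p)n}/n^{O(1)}$ possible results.

By symmetry, a given set of size $s'$ can be so obtained from a random set of size $\ell$ with probability

$$\pi\ge2^{(H(p)-H(\sigma))n}/n^{O(1)}\ge2^{-c(\theta)n}/n^{O(1)}.$$

Choose $\lceil n/\pi\rceil$ sets of size $\ell$ independently. The probability that some set of size $s'$ is not obtainable from any of them is at most $2^n\exp(-n)<1$. Take a successful choice, and adjoin all sets differing from a chosen one in a single element. This proves (11). □

For $\theta=\frac12$ the maximum defining $c(\theta)$ is attained at $\sigma=1-1/\sqrt2$, and $2^{c(1/2)}=\frac12(1+\sqrt2)$. This is the value quoted in section 1. For $q=1$ the threshold is exactly at ratio 2, where by theorem 3 the $n$ degree inequalities suffice.

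## 5. ADDITIONAL VARIABLES

For an exact description of the matching polyhedron, additional variables do not avoid exponential size [6]. In the situation of theorem 4 they do.

THEOREM 5. *Fix $\varepsilon>0$. For the complete graph on $n$ vertices there is a system $Cx+C'p\le\beta$ of $n^{O(\sqrt n)}$ inequalities, with integer data, such that*

(i) *each matching $x$ extends to an integral solution $(x,p)$, and*

(ii) *for each weight function $w$ there is an integral $z\ge0$ with $zC\ge w$, $zC'=0$ and $z\beta\le(1+\varepsilon)\nu(w)$.*

PROOF. Fix $0<\theta<\min\{1,\varepsilon\}$. Include the degree inequalities and the inequalities of the sets with $f(S)<k$. Use the argument leading to (10), with $q=1$ and $Z=Q$. It then suffices to derive, for each nonempty $Q$ and with integral multipliers, an upper bound of at most $\frac12(1+\theta)|Q|$ on $x(Q)$. [Here $x(A)$ is the sum of $x$ over the edges inside $A$, and $x(A,B)$ the sum over the edges between disjoint sets $A$ and $B$.]

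Order $V$ linearly. Let $g$ be the largest integer with $g(g-1)\le\theta|Q|$. Divide $V$ into intervals $I_1,\dots,I_g$ such that each $A_i=Q\cap I_i$ has at most $\lceil|Q|/g\rceil$ elements. Both $g$ and the sizes $|A_i|$ are $O(\sqrt n)$. Introduce variables $p(A_i,I_j)$ for $i\ne j$, and the inequalities

$$x(A_i,A_j)-p(A_i,I_j)-p(A_j,I_i)\le0\qquad(i<j),$$

$$x(A_i)+\sum_{j\ne i}p(A_i,I_j)\le\bigl\lfloor\tfrac12(|A_i|+g-1)\bigr\rfloor\qquad(1\le i\le g).$$

A matching satisfies them with $p(A,I)=\lceil\frac12x(A,I)\rceil$. In their sum the variables $p$ cancel, leaving $x(Q)$ on the left and at most $\frac12(|Q|+g(g-1))\le\frac12(1+\theta)|Q|$ on the right.

Each of these inequalities is specified by $O(\sqrt n)$ vertices. So, as $Q$ varies, only $n^{O(\sqrt n)}$ different ones occur. □

We do not know whether a system of this kind of polynomial size can achieve any fixed ratio below 2.
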